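\documentclass{amsart}
\usepackage{amssymb}

\def\R{{\bf R}}
\def\C{{\bf C}}
\def\E{{\bf E}}
\def\Ex{{\mathbb E}}
\def\d{{\rm d}}
\def\dist{{\bf dist}}
\def\cP{{\mathcal P}}
\def\cB{{\mathcal B}}
\def\cD{{\mathcal D}}
\def\cK{{\mathcal K}}
\def\cN{{\mathcal N}}
\def\cR{{\mathcal R}}
\def\eps{\epsilon}
\DeclareMathOperator{\Div}{div}
\newcommand{\ip}[1]{\langle #1\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}
\title[Critical points and minimax estimation]{Critical points and the second-order minimax estimation of maps between riemannian manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A point $\theta$ of a closed submanifold $\Theta$ of euclidean space is observed in gaussian noise of size $\eps$, and its image under a smooth map $\gamma:\Theta\to\Lambda$ is to be estimated. Butler and Levit identified the second-order minimax risk with the largest eigenvalue of a degenerate Schr\"odinger operator. We remove the need for an eigenfunction and find a second term: the risk is the maximum of the top $\alpha$ of the spectrum and of the minimax constants of quadratic problems attached to the critical points of $\gamma$. This holds for every smooth map if $\dim\Theta\le2$ or $\dim\Lambda=1$, and under a local geometric condition in all dimensions. For an elliptic function on a flat torus the second term is strictly larger than $\alpha$. For scalar maps the limit is $\alpha$ and the remainder is $O(\log^{-2}\eps)$, an order which is attained.
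\end{abstract}

\maketitle

\section{Introduction}

When the noise is small, many estimators of a function of the state have the same risk to first order, and the next order is needed to choose among them. This paper studies that order when the state lies on a manifold and the differential of the function is allowed to degenerate.

The connection between second-order minimax risks and principal eigenvalues goes back to Levit \cite{L1,L2} and Bickel \cite{Bi}. Landsman and Levit \cite{LL} showed that the effect of a nuisance parameter on a scalar estimate is governed by a vector field. Butler and Levit \cite{BL,BL2} developed the theory for maps between riemannian manifolds. More recently, Tsang \cite{Ts} has derived minimax lower bounds from Schr\"odinger ground states, and Jaffe, Santoro and Sen \cite{JSS} have analysed Bayes denoising on manifolds in small noise. Quadratic estimation problems of the kind that appear below were studied by Fan and Gijbels \cite{FG} and, as limit experiments at a critical point, by Bei and Navjeevan \cite{BN}. We are not aware of earlier work that determines their contribution to the global second-order risk.

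We use the model of \cite{BL}. Let $\Theta$ be a compact, connected, boundaryless smooth submanifold of a euclidean space $\E$, let $\Lambda$ be a complete connected riemannian manifold, and let $\gamma:\Theta\to\Lambda$ be smooth. The observation is $X=\theta+\eps\xi$, with $\xi$ standard gaussian in $\E$. For a measurable $g:\E\to\Lambda$ put
\begin{equation}
\cR_\eps(g,\theta)=\frac{\Ex\,\dist(g(X),\gamma(\theta))^2-\eps^2|\d\gamma_\theta|^2}{\eps^4},
\qquad r_\eps=\inf_g\sup_\theta\cR_\eps(g,\theta).
\end{equation}
We call $\cR_\eps$ the {\em regret}. The {\em second-order minimax risk} is $r(\Theta)=\lim_{\eps\to0}r_\eps$, when the limit exists. Theorem 5.2 of \cite{BL} states that $r(\Theta)$ equals
\begin{equation}\label{eq:alpha}
\alpha=\sup_{\int\omega^2=1}\cB(\omega),\qquad
\cB(\omega)=\int\left\{\kappa\,\omega^2-4|\d\gamma(\nabla\omega)|^2\right\}\d\theta .
\end{equation}
Here $\omega$ is smooth and $\kappa$ is the curvature term (\ref{eq:kappa}). It is assumed there that $\alpha$ is an eigenvalue of the self-adjoint operator $L$ with form $\cB$.\footnote{The sign of the gradient term is the one that follows from the Bayes risk in \cite[Theorem 4.1]{BL}.} The argument uses the square of the eigenfunction as a prior, and so it requires a smooth positive eigenfunction.

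\subsection{Results}
Let $Z=\{p:\d\gamma_p=0\}$ be the set of {\em critical points}. To $p\in Z$ we attach the quadratic map $Q_p(t)=\frac12\nabla\d\gamma_p(t,t)$ from $T_p\Theta$ to $T_{\gamma(p)}\Lambda$. For a quadratic map $Q$, with $\xi$ now standard gaussian in its domain, put
\begin{equation}
\cR_Q(G,t)=\Ex|G(t+\xi)-Q(t)|^2-|\d Q_t|^2,\qquad \beta(Q)=\inf_G\sup_t\cR_Q(G,t).
\end{equation}
The main result, Theorem \ref{thm:main}, is that $r(\Theta)$ exists and
\begin{equation}\label{eq:main}
r(\Theta)=\max\Big\{\alpha,\ \sup_{p\in Z}\beta(Q_p)\Big\}.
\end{equation}
No spectral hypothesis is made. The theorem covers {\em every} smooth map of a curve or a surface, whatever its critical set. In higher dimensions it is proved under a local condition (T), stated in section \ref{sec:opt}.

Theorem \ref{thm:scalar} covers every smooth map with $\dim\Lambda=1$. There (\ref{eq:main}) reduces to $r(\Theta)=\alpha$, and
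\[
|r_\eps-\alpha|\le C/\log^2\eps .
\]
This order is attained by $\cos2\theta$ on the unit circle.

The second term of (\ref{eq:main}) cannot be omitted. Theorem \ref{thm:ex} gives a holomorphic map from a flat torus to the sphere for which $\alpha$ is an isolated eigenvalue of $L$, and yet $\alpha<0<r(\Theta)\le4$. In that example every estimator with a fixed smooth second-order correction, such as those of \cite{BL}, has limiting maximal regret at least $8$.

Some hypothesis is needed in higher dimensions: we show that (\ref{eq:main}) fails for a map with $\dim\Theta=\dim\Lambda=3$. For maps outside the above classes we prove only that the right side of (\ref{eq:main}) is a lower bound.

\subsection{Note to Reader}
The number $\alpha$ only takes account of priors with a density that varies slowly on the scale of the noise. If $L$ is degenerate, a singular prior can be less favourable than all of these. (Different notions of principal eigenvalue are known to disagree for degenerate operators \cite{BCPR}.) The proof has two tasks. Away from $Z$, we show that a singular prior can be smoothed at no cost. At a critical point smoothing may have a cost, and there we splice a nearly minimax estimator of $Q_p$ into the global estimator at the scale $\eps$. Splicing is possible because $|\d\gamma|\le C\,\dist(\cdot,Z)$, so that logarithmic cutoffs are almost free.

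Section \ref{sec:geo} collects geometric identities. Sections \ref{sec:exp} and \ref{sec:low} give risk expansions and lower bounds, with the uniformity needed when estimators and priors depend on $\eps$. Section \ref{sec:sing} treats singular priors, section \ref{sec:opt} proves the two main theorems, and section \ref{sec:app} contains the examples.

Norms of tensors are Hilbert--Schmidt norms, and $\ip{x}=(1+|x|^2)^{1/2}$. We fix $f\in C_c^\infty(1,2)$ with $\int f^2=1$ and put $f_T(z)=T^{-1/2}f(z/T)$. Thus $f_T$ is supported in $(T,2T)$, $\int f_T^2=1$ and $\int f_T'^2=CT^{-2}$.

\section{Geometric Formulas}\label{sec:geo}

\subsection{Integration by parts}
Let $\pi$ be the nearest-point projection of a tubular neighbourhood onto $\Theta$, let $\Gamma=\gamma\circ\pi$, and let $\tau={\rm Tr}\,\nabla\d\gamma$ be the tension field. On $\Theta$ the form $\nabla\d\pi$ has only mixed tangent--normal components, given by the second fundamental form of $\Theta$ \cite[\S6.1]{BL}. Hence ${\rm Tr}\,\nabla\d\Gamma=\tau$ on $\Theta$. Let $v_i$ be the images under $\d\gamma$ of an orthonormal basis, and define
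\begin{equation}\label{eq:kappa}
\begin{gathered}
\cK=\sum_{i,j}\ip{{\rm R}^\Lambda_{v_i,v_j}v_j,v_i},\qquad
W=\tfrac12|\nabla\d\Gamma|^2-\tfrac23\cK,\\
\kappa=W+|\tau|^2+2\ip{\d\gamma,\nabla\tau}.
\end{gathered}
\end{equation}
For a section $w$ of $\gamma^*T\Lambda$ one has $\Div(\d\gamma^*w)=\ip{\tau,w}+\ip{\d\gamma,\nabla w}$. For a section $u$, and $w=u-\tau$, we may therefore define
\begin{equation}\label{eq:P}
\cP u=W+|u|^2+2\ip{\d\gamma,\nabla u}=\kappa+|w|^2+2\Div(\d\gamma^*w).
\end{equation}
Integration by parts gives
\begin{equation}\label{eq:dual}
\cB(\omega)=\int\omega^2\,\cP u-\int|\omega(u-\tau)-2\d\gamma(\nabla\omega)|^2 .
\end{equation}
In particular, taking $u=0$,
\begin{equation}\label{eq:BW}
\cB(\omega)=\int W\omega^2-\int|\omega\tau+2\d\gamma(\nabla\omega)|^2 .
\end{equation}

The next lemma is a form of the IMS localisation formula \cite{CFKS}. The index $z$ runs over a finite set or over $\R$.

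\begin{lemma}\label{lem:glue}
Let $\chi_z$ and $u_z$ be smooth families of functions and sections, with $\int\chi_z^2\,\d z=1$ and with $\chi_z$ locally zero for large $|z|$. Then $\bar u=\int\chi_z^2u_z\,\d z$ satisfies
\[
\cP\bar u\le\int\chi_z^2\,\cP u_z\,\d z+4\int|\d\gamma(\nabla\chi_z)|^2\,\d z .
\]
\end{lemma}

\begin{proof}
Since $\int\chi_z\nabla\chi_z\,\d z=0$, the difference $\cP\bar u-\int\chi_z^2\cP u_z\,\d z$ is the integral of $-\chi_z^2|u_z-\bar u|^2+4\ip{\d\gamma(\nabla\chi_z),\chi_z(u_z-\bar u)}$. Complete the square.
\end{proof}

Let $\chi:\R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,-2]$ and to $1$ on $[-1,\infty)$. The functions $\chi_j=\chi(j^{-1}\log|\d\gamma|^2)$ satisfy
\begin{equation}\label{eq:cut}
\chi_j=0\ \text{near }Z,\qquad \chi_j\to1\ \text{off }Z,\qquad |\d\gamma(\nabla\chi_j)|\le C/j .
\end{equation}

\subsection{The quadratic map at a critical point}
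All of the above applies with $(T_p\Theta,Q_p)$ in place of $(\Theta,\gamma)$, provided $\omega$ has compact support. In that case $W,\tau,\kappa$ are constant and equal to their values for $\gamma$ at $p$. We write $\cP_Q$ and $\alpha(Q)$ for the resulting objects. In an orthonormal basis of $T_{\gamma(p)}\Lambda$, the components of $Q_p$ are $\frac12\ip{A_it,t}$ with $A_i$ symmetric. Call $p$ {\em abelian} if the $A_i$ commute.

Near $p$ we always use normal coordinates $y$ and a smooth orthonormal frame of $\gamma^*T\Lambda$. Then
\begin{equation}\label{eq:lin}
\d\gamma_y=(\d Q_p)_y+O(|y|^2).
\end{equation}

\begin{lemma}\label{lem:abel}
If $p\in Z$, then $\alpha(Q_p)\le\alpha$. If $p$ is abelian, then $\beta(Q_p)\le W(p)\le\alpha$.
\end{lemma}

\begin{proof}
Let $n=\dim\Theta$. For the first claim, insert $\delta^{-n/2}\omega(y/\delta)$ in (\ref{eq:alpha}), use (\ref{eq:lin}), and let $\delta\to0$. The unbiased estimator $Q_p-\frac12\tau(p)$ has constant regret $W(p)$, so $\beta(Q_p)\le W(p)$. If $p$ is abelian, choose coordinates with $A_i={\rm diag}(a_{ij})$, and let $\omega=\prod_jt_j^{-1/2}f_T(\log t_j)$ on the positive orthant. Then $\int\omega^2=1$. The $i$-th component of $\omega\tau+2\d Q_p(\nabla\omega)$ is $\sum_ja_{ij}(\omega+2t_j\partial_j\omega)$, whose $L^2$ norm is $O(1/T)$. By (\ref{eq:BW}), $\alpha(Q_p)=W(p)$.
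\end{proof}

\section{An Expansion of the Risk}\label{sec:exp}

To a smooth section $u$ we associate the estimator
\begin{equation}\label{eq:gu}
g_u(x)=\exp_{\Gamma(x)}\left(\eps^2(u-\tfrac12\tau)_{\pi(x)}\right)
\end{equation}
on the tubular neighbourhood, extended by a constant. Fix $\theta$. For $x$ near $\theta$, let $F(x)=\exp_{\gamma(\theta)}^{-1}\Gamma(x)$, and let $U(x)$ be the parallel transport of $u(\pi(x))$ to $\gamma(\theta)$ along the short geodesic. Extend $F$ and $U$ to $\E$ with a fixed smooth cutoff in $x-\theta$, equal to $1$ near $0$. Define the linear operator
\[
\cD_\eps u(\theta)=\Ex\left[2\ip{\d U_X,\d\Gamma_\theta}+\ip{U(X),\nabla\d\Gamma_\theta(\xi,\xi)-\tau(\theta)}\right].
\]
We shall use that, for short vectors $z,z'$ at a point in a compact subset of $\Lambda$,
\begin{equation}\label{eq:dist}
\dist(\exp z,\exp z')^2=|z-z'|^2+O(|z|^2|z'|^2).
\end{equation}
Indeed, the difference is smooth, and it vanishes with its first derivatives on $z=0$ and on $z'=0$.

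\begin{lemma}\label{lem:exp}
Let $1\le K\le\eps^{-1/10}$ and $|u|\le K$. Uniformly in $\theta$ and $u$,
\begin{equation}\label{eq:exp}
\cR_\eps(g_u,\theta)=W(\theta)+\Ex|U(X)|^2+\cD_\eps u(\theta)+O(K^2\eps).
\end{equation}
If $\|u\|_{C^2}\le K$, then $\cR_\eps(g_u,\theta)=\cP u(\theta)+O(K^2\eps)$.
\end{lemma}

\begin{proof}
The event on which the cutoff differs from $1$ has probability $O(\eps^\infty)$, and the loss is bounded. The Maclaurin series of \cite[\S2]{BL} is
\[
F(X)=\eps\,\d\Gamma(\xi)+\tfrac12\eps^2\nabla\d\Gamma(\xi,\xi)+\tfrac16\eps^3\nabla^2\d\Gamma(\xi,\xi,\xi)+O(\eps^4|\xi|^4).
\]
As computed there from gaussian moments and the Ricci identity,
\begin{align*}
\Ex|\nabla\d\Gamma(\xi,\xi)|^2&=|\tau|^2+2|\nabla\d\Gamma|^2,\\
\Ex\ip{\d\Gamma(\xi),\nabla^2\d\Gamma(\xi,\xi,\xi)}&=3\ip{\d\gamma,\nabla\tau}-2\cK .
\end{align*}
Hence the plug-in estimator $\Gamma=g_{\tau/2}$ has regret
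\begin{equation}\label{eq:plug}
\cR_\eps(\Gamma,\theta)=\kappa_0+O(\eps),\qquad \kappa_0=W+\tfrac14|\tau|^2+\ip{\d\gamma,\nabla\tau}.
\end{equation}

Let $\tilde U$ be formed from $u-\frac12\tau$ in the same way as $U$ from $u$. By (\ref{eq:dist}) at the point $\Gamma(X)$, the loss of $g_u$ is $|F+\eps^2\tilde U|^2+O(K^2\eps^6|\xi|^2)$. So the regret of $g_u$ is
\[
\kappa_0+\Ex\left[|\tilde U|^2+2\eps^{-1}\ip{\tilde U,\d\Gamma(\xi)}+\ip{\tilde U,\nabla\d\Gamma(\xi,\xi)}\right]+O(K^2\eps).
\]
Gaussian integration by parts replaces the middle term by $2\ip{\d\tilde U_X,\d\Gamma}$. At $X$ we have $\tilde U=U-\frac12\tau(\theta)+O(\eps|\xi|)$ and $\d\tilde U=\d U-\frac12\nabla\tau\circ\d\pi_\theta+O(\eps|\xi|)$. Substitution gives (\ref{eq:exp}). The last claim follows from $U(\theta)=u(\theta)$, $\d U_\theta=\nabla u\circ\d\pi_\theta$ and $\Ex\nabla\d\Gamma(\xi,\xi)=\tau$.
\end{proof}

For a quadratic map the same computation is exact. Let $G_u=Q-\frac12\tau+u$, where $u$ is smooth with bounded derivative. Then
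\begin{align}
\cR_Q(G_u,t)&=W+\Ex|u(t+\xi)|^2+\cD_Qu(t),\label{eq:RQ}\\
\cD_Qu(t)&=\Ex\left[2\ip{\d u_{t+\xi},\d Q_t}+\ip{u(t+\xi),\nabla\d Q(\xi,\xi)-\tau}\right].\nonumber
\end{align}
The next lemma treats corrections that vary on the scale of the noise.

\begin{lemma}\label{lem:two}
Let $Z_1\subset Z$ be finite and non-empty, and let $\ell=\eps+\dist(\cdot,Z_1)$. Suppose that $|\nabla^ju_\eps|\le C\ell^{-j}$ for $j=0,1,2$, and that $u_\eps(y)=u_p(y/\eps)$ in a fixed neighbourhood of each $p\in Z_1$. Let $\eps\to0$ along a sequence.
\begin{enumerate}
\item If $\ell(\theta_\eps)/\eps\to\infty$, then at $\theta_\eps$
\[
\cD_\eps u_\eps-2\ip{\d\gamma,\nabla u_\eps}\to0,\qquad \cR_\eps(g_{u_\eps},\cdot)-\cP u_\eps\to0 .
\]
\item If $\theta_\eps=\exp_p(\eps t_\eps)$ with $p\in Z_1$ and $t_\eps\to t$, then
\[
\cD_\eps u_\eps(\theta_\eps)\to\cD_{Q_p}u_p(t),\qquad\cR_\eps(g_{u_\eps},\theta_\eps)\to\cR_{Q_p}(G_{u_p},t).
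\]
\end{enumerate}
If $\Lambda=\R$, the claims about $\cD_\eps$ remain true when the bound for $j=0$ is weakened to $C|\log\eps|$, and $u_\eps(y)-u_p(y/\eps)$ is only constant near $p$.
\end{lemma}

\begin{proof}
Write $\theta=\theta_\eps$. We may discard the event on which the cutoff differs from $1$. For $x$ on the segment $[\theta,X]$ we have $\ell(\theta)\le\ell(\pi(x))+C\eps|\xi|\le C\ip\xi\ell(\pi(x))$. Also $|\d\Gamma_\theta|\le C\ell(\theta)$. The mean value theorem gives
\[
|U(X)-U(\theta)|+|\d U_X-\d U_\theta|\,|\d\Gamma_\theta|\le C\ip\xi^3\eps/\ell(\theta).
\]
With (\ref{eq:exp}), this proves (1).

In case (2) put $\xi'=\d\pi_p(\xi)$. The coordinate of $\pi(X)$ is $\eps(t+\xi'+o(1))$. Thus $U(X)\to u_p(t+\xi')$ and $\eps\,\d U_X\to(\d u_p)_{t+\xi'}\circ\d\pi_p$, boundedly. Moreover $\eps^{-1}\d\Gamma_\theta\to(\d Q_p)_t\circ\d\pi_p$ and $\nabla\d\Gamma_\theta\to\nabla\d Q_p(\d\pi_p,\d\pi_p)$. Dominated convergence proves (2).

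Finally, $U(X)$ may be replaced by $U(X)-U(\theta)$ in the definition of $\cD_\eps$. If $\Lambda=\R$, then $U=u_\eps\circ\pi$ near $\theta$, so the argument for $\cD_\eps$ involves only derivatives of $u_\eps$.
\end{proof}

\section{Bayesian and Local Lower Bounds}\label{sec:low}

We need the lower-bound half of \cite[Theorem 4.1]{BL} with explicit dependence on the prior.

\begin{lemma}\label{lem:bayes}
Let $\lambda$ be a smooth positive probability density with $\|\log\lambda\|_{C^2}\le K$, where $1\le K\le\eps^{-1/10}$. For small $\eps$, every estimator satisfies
\[
\int\cR_\eps(g,\theta)\lambda(\theta)\,\d\theta\ge\cB(\sqrt\lambda)-CK^2\eps^{1/2}.
\]
\end{lemma}

\begin{proof}
Condition on $X=p+\nu$, where $p=\pi(X)$ and $|\nu|\le\eps^{1/2}$. Since $|\ip{\nu,\theta-p}|\le C|\nu||\theta-p|^2$, we have $|X-\theta|^2-|\nu|^2\ge c\,\dist(\theta,p)^2$ for all $\theta$. Also $|\log\lambda(\theta)-\log\lambda(p)|\le K\dist(\theta,p)$. Hence, up to posterior probability $O(\eps^\infty)$, we may write $\theta=\exp_p(\eps t)$ with $|t|\le\eps^{-1/10}$.

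Let ${\rm II}$ be the second fundamental form of $\Theta$. By Taylor's formula, the posterior density of $t$ on this set is proportional to
\[
e^{-\frac12|t|^2+\frac12\ip{\nu,{\rm II}(t,t)}}\left(1+\eps\ip{\nabla\log\lambda(p),t}+O(\eps^{3/2}\ip t^4)\right).
\]
So $t$ has mean $\eps\nabla\log\lambda+O(K\eps^{3/2})$, second moment $I+O(\eps^{1/2})$, and bounded third absolute moment. The vector
\[
Y=\exp_{\gamma(p)}^{-1}\gamma(\theta)=\eps\,\d\gamma(t)+\tfrac12\eps^2\nabla\d\gamma(t,t)+O(\eps^3|t|^3)
\]
therefore has mean square $O(\eps^2)$ and mean $\bar Y=\eps^2(v(p)+O(K\eps^{1/2}))$, where $v=\frac12\tau+\d\gamma(\nabla\log\lambda)$.

A decision outside a fixed small ball about $\gamma(p)$ has larger posterior risk than $\gamma(p)$. For a decision $\exp_{\gamma(p)}z$ inside the ball, (\ref{eq:dist}) shows that its posterior risk minus that of $\gamma(p)$ is at least
\[
(1-C\eps^2)|z|^2-2\ip{z,\bar Y}-O(\eps^\infty)\ge-\eps^4\left(|v(p)|^2+CK^2\eps^{1/2}\right).
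\]
The excluded values of $X$ have probability $O(\eps^\infty)$, and the plug-in loss is bounded. Averaging over $X$ and using (\ref{eq:plug}), we obtain the lower bound $\int(\kappa_0-|v|^2)\lambda-CK^2\eps^{1/2}$. Since $\int\ip{\d\gamma,\nabla\tau}\lambda=-\int\ip{\tau,v+\frac12\tau}\lambda$, the integral equals $\int(W-|v+\frac12\tau|^2)\lambda$. This is $\cB(\sqrt\lambda)$ by (\ref{eq:BW}).
\end{proof}

The second half of the next proof is the usual local asymptotic minimax argument of H\'ajek and Le Cam.

\begin{proposition}\label{prop:low}
For every smooth map $\gamma$,
\[
r_-:=\liminf_{\eps\to0}r_\eps\ge\max\Big\{\alpha,\ \sup_{p\in Z}\beta(Q_p)\Big\}.
\]
\end{proposition}

\begin{proof}
Replacing $\omega$ by $(\omega^2+\delta)^{1/2}$ shows that positive functions suffice in (\ref{eq:alpha}). So $r_-\ge\alpha$ by Lemma \ref{lem:bayes}. Also $r_-\le\max W$ by Lemma \ref{lem:exp}.

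Fix $p\in Z$ and $N\ge1$. Put $Q=Q_p$ and choose $K>\max_{|t|\le N}|Q(t)|$. Given $g$, let $G(x)=\eps^{-2}\exp_{\gamma(p)}^{-1}g(p+\eps x)$ if $g(p+\eps x)$ is within $3K\eps^2$ of $\gamma(p)$, and let $G(x)=0$ otherwise. For $\theta=\exp_p(\eps t)$ with $|t|\le N$ we have, uniformly,
\begin{gather*}
|G(x)-Q(t)|^2\le\eps^{-4}\dist(g(p+\eps x),\gamma(\theta))^2+o(1),\\
\eps^{-2}|\d\gamma_\theta|^2=|\d Q_t|^2+o(1).
\end{gather*}
The law of $(X-p)/\eps$ is within $O(\eps)$, in total variation, of that of $t+\xi$, and $|G|\le3K$. Averaging $G$ over the component of $\xi$ normal to $T_p\Theta$ does not increase its risk. Hence the set
\[
\{G:\ \cR_Q(G,t)\le r_-+1/N\ \text{ for all }|t|\le N\}
\]
is non-empty. In the $L^2$ space of the standard gaussian measure, these sets are convex, bounded (take $t=0$), closed (by Fatou's lemma), and decreasing in $N$. By weak compactness they have a common point. Thus $\beta(Q)\le r_-$.
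\end{proof}

\section{Singular Priors}\label{sec:sing}

In this section $(M,\gamma,\alpha)$ stands either for $(\Theta,\gamma,\alpha)$ or for $(T_p\Theta,Q_p,\alpha(Q_p))$. The aim is to solve the inequality $\cP u<a$ when $a>\alpha$.

\subsection{Sub-riemannian scores}
Using a partition of unity, choose finitely many smooth sections $e_i$ of $\gamma^*T\Lambda$ such that $w=\sum_i\ip{w,e_i}e_i$ for every $w$. In the quadratic case take a constant orthonormal basis. The vector fields $V_i=\d\gamma^*e_i$ are complete, they span $(\ker\d\gamma)^\perp$, and $\sum_i(V_ih)^2=|\d\gamma(\nabla h)|^2$.

Call a non-critical point $\theta$ {\em tame} if at least one of the following holds:
\begin{itemize}
\item[(a)] the $V_i$ and their iterated brackets span $T_\theta M$;
\item[(b)] $\ker\d\gamma_\theta$ is a line;
\item[(c)] near $\theta$, the map $\gamma$ has constant rank and totally umbilic fibres.
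\end{itemize}
This does not depend on the choice of the $e_i$.

Let $\mu$ be a finite positive measure with compact support. We say that $\mu$ has the {\em score} $s=(s_i)$, with $s_i\in L^2(\mu)$, if
\begin{equation}\label{eq:score}
\int V_ih\,\d\mu=-\int h\,\sigma_i\,\d\mu,\qquad\sigma_i=s_i+\Div V_i,
\end{equation}
for all smooth $h$. Scores along other finite families of vector fields are defined in the same way. Put
\[
J(\mu)=\int(\kappa-|s|^2)\,\d\mu .
\]
If $\chi$ is smooth, then $\chi^2\mu$ has the score $s_i+2V_i\chi/\chi$.

Two classical results will be used. Friedrichs' lemma \cite{Fr,DL} says that if $h$ has compact support and $h,V_ih\in L^q$, where $1\le q<\infty$, then there are $h_j\in C_c^\infty$ with $h_j\to h$ and $V_ih_j\to V_ih$ in $L^q$. H\"ormander's estimate \cite{Ho} says that, for $h$ supported in a fixed compact set on which the brackets span, $\|h\|_2+\sum_i\|V_ih\|_2$ controls a Sobolev norm of $h$ of positive order.

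\begin{lemma}\label{lem:score}
Let $\mu$ have the score $s$.
\begin{enumerate}
\item The absolutely continuous and singular parts of $\mu$ both have the score $s$.
\item If $\mu$ is absolutely continuous, then $J(\mu)\le\alpha\,\mu(M)$.
\item A measure with a score along a family whose brackets span at $\theta$ is absolutely continuous near $\theta$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Let $\phi_t$ be the flow of $V_i$. Equation (\ref{eq:score}) is equivalent to
\[
(\phi_t)_*\mu-\mu=-\int_0^t(\phi_z)_*(\sigma_i\mu)\,\d z .
\]
So $t\mapsto(\phi_t)_*\mu$ is continuous in total variation. Approximating $\sigma_i$ in $L^1(\mu)$ by continuous functions shows that the integrand is continuous in total variation too. Projection onto the absolutely continuous part is a bounded linear operator on measures, and it commutes with diffeomorphisms. Apply it to both sides.

(2) If $\mu=\lambda\,\d\theta$, then $V_i\lambda=s_i\lambda$ as distributions. Friedrichs' lemma in $L^1$ justifies the chain rule $V_i\sqrt{\lambda+\delta}=s_i\lambda/(2\sqrt{\lambda+\delta})$. Letting $\delta\to0$ gives $V_i\sqrt\lambda=\frac12s_i\sqrt\lambda\in L^2$. Now approximate $\sqrt\lambda$ by Friedrichs' lemma in $L^2$, and use (\ref{eq:alpha}).

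(3) After multiplying by some $\chi^2$, we may assume that $\mu$ is supported in a small chart. Let $\varrho_\delta^2$ be a standard mollifier, with $\varrho_1$ smooth and compactly supported, and put $\lambda_\delta=\varrho_\delta^2*\mu$. By (\ref{eq:score}),
\[
V_i\lambda_\delta(x)=\int\varrho_\delta\left\{2(V_i(x)-V_i(y))\cdot\nabla\varrho_\delta+\sigma_i(y)\varrho_\delta\right\}\d\mu(y),
\]
where $\varrho_\delta$ is evaluated at $x-y$. The Cauchy--Schwarz inequality gives
\[
\int\frac{(V_i\lambda_\delta)^2}{\lambda_\delta}\,\d x\le C\int(1+\sigma_i^2)\,\d\mu .
\]
By H\"ormander's estimate and Rellich's theorem, the Lipschitz functions $\sqrt{\lambda_\delta}$ form a precompact set in $L^2$. So a subsequence of $\lambda_\delta$ converges in $L^1$, and the limit is a density for $\mu$.
\end{proof}

\subsection{Smoothing a singular prior}
An ordinary mollifier increases $\int|s|^2\d\mu$ by a bounded amount, which need not be small. We use instead a kernel that is spread evenly over many scales. Kernels of this type are familiar from the theory of transport equations \cite{BJ}.

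\begin{lemma}\label{lem:smooth}
If $\mu$ has a score and its support consists of tame points, then $J(\mu)\le\alpha\,\mu(M)$.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:score} we may assume that $\mu$ is singular, and then its support $S$ has no point of type (a). It follows that $\dim\ker\d\gamma$ is positive and locally constant on $S$. The spectral subspaces of $\d\gamma^*\d\gamma$ for the eigenvalues near $0$ form a smooth bundle $\cN$ near $S$, equal to $\ker\d\gamma$ on $S$. Every smooth section of $\cN^\perp$ is a smooth linear combination of the $V_j$.

Give $\cN$ the projected Levi-Civita connection, and denote horizontal lifts by a superscript $H$. Let $\Phi(\theta,y)=\exp_\theta y$ for $y\in\cN_\theta$. For small $y$, the differential $\d\Phi$ maps the sum of $(\cN_\theta^\perp)^H$ and the vertical space isomorphically onto the tangent space of $M$. So there are smooth fields
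\begin{equation}\label{eq:lift}
\hat V_i=V_i^H+\sum_jc_{ij}V_j^H+b_i,\qquad \d\Phi(\hat V_i)=V_i\circ\Phi ,
\end{equation}
where $\sum_jc_{ij}V_j\in\cN^\perp$, the field $b_i$ is vertical, and $c_{ij},b_i$ vanish at $y=0$.

To find the linear part of $b_i$, identify tangent spaces by radial parallel transport. Then $V_i\circ\Phi=V_i+\nabla_yV_i+O(|y|^2)$. For any $V$, the part of $\d\Phi(V^H)$ that is linear in $y$ lies in $\cN^\perp$, by the definition of the projected connection. Taking $\cN$-components in (\ref{eq:lift}) gives $b_i={\rm pr}_\cN\nabla_yV_i+O(|y|^2)$. For $\theta\in S$ and $y,y'\in\cN_\theta$,
\[
\ip{\nabla_yV_i,y'}=\ip{\nabla\d\gamma(y,y'),e_i}.
\]
This form is a multiple of $\ip{y,y'}$. That is automatic in case (b). In case (c) it holds because $\nabla\d\gamma$ restricted to $\cN$ is $-\d\gamma$ applied to the second fundamental form of the fibre. Therefore
\begin{equation}\label{eq:conf}
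b_i(\theta,y)=m_i(\theta)\,y+O(|y|^2)\qquad(\theta\in S),
\end{equation}
with $m_i$ bounded and with a remainder whose $y$-derivative is $O(|y|)$.

Let $d$ be the rank of $\cN$. On each fibre take the probability density
\[
k(y)=c_d|y|^{-d}f_T^2(-\log|y|),
\]
which is supported in $|y|\le e^{-T}$. Put $\hat\mu=k(y)\,\d y\,\d\mu(\theta)$ and $\mu_T=\Phi_*\hat\mu$. Parallel transport preserves $k\,\d y$, so $\int V_j^Hh\,\d\hat\mu=-\int h\sigma_j\,\d\hat\mu$. Integrating by parts in the fibre as well, we get $\int\hat V_ih\,\d\hat\mu=-\int h\hat\sigma_i\,\d\hat\mu$, where
\[
\hat\sigma_i=\sigma_i+\sum_j\left(c_{ij}\sigma_j+V_j^Hc_{ij}\right)+\frac{\Div_y(kb_i)}{k}.
\]
Both $c_{ij}$ and $V_j^Hc_{ij}$ are $O(|y|)$, since $V_j^H$ is tangent to the zero section. Further,
\[
\frac{\Div_y(ky)}{k}=-\frac{2f_T'}{f_T},\qquad \frac{|y||\nabla k|}{k}\le d+2\Big|\frac{f_T'}{f_T}\Big| .
\]
With (\ref{eq:conf}), these give $\|\hat\sigma_i-\sigma_i\|_{L^2(\hat\mu)}=O(1/T)$.

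By (\ref{eq:lift}), $\mu_T$ has a score, namely the conditional expectation of $\hat\sigma_i-(\Div V_i)\circ\Phi$ given $\Phi$. Jensen's inequality and the weak convergence $\mu_T\to\mu$ yield $\liminf_TJ(\mu_T)\ge J(\mu)$.

Finally, every smooth vector field on $M$ has a lift of the form $\sum_jc_jV_j^H+b$. The same integration by parts shows that $\mu_T$ has a score along it. So $\mu_T$ is absolutely continuous by Lemma \ref{lem:score}(3), and $J(\mu_T)\le\alpha\,\mu(M)$ by Lemma \ref{lem:score}(2).
\end{proof}

The next step is a convex duality in the manner of Donsker and Varadhan \cite{DV}.

\begin{proposition}\label{prop:super}
Let $a>\alpha$. Let $\Sigma\subset M$ be a compact set, each point of which is either tame, or critical with $W<a$. Then there is a smooth section $u$ with $\cP u<a$ on $\Sigma$.
\end{proposition}

\begin{proof}
Suppose not. The functions in $C(\Sigma)$ that dominate some $\cP u$ form a convex set, disjoint from the open convex set $\{h<a\}$. The Hahn--Banach theorem gives a probability measure $\mu$ on $\Sigma$ with
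\[
\int\left(\kappa+|w|^2+2\Div(\d\gamma^*w)\right)\d\mu\ge a
\]
for all smooth $w$. The linear term is therefore bounded on $L^2(\mu)$. So there is an $L^2(\mu)$ section $\tilde s$ with $\int\Div(\d\gamma^*w)\,\d\mu=-\int\ip{\tilde s,w}\,\d\mu$. Taking $w=he_i$ shows that $\mu$ has the score $s_i=\ip{\tilde s,e_i}$. Minimising over $w$ gives $J(\mu)\ge a$.

Apply (\ref{eq:score}) to $(1-\chi_j)h$, with $\chi_j$ as in (\ref{eq:cut}), and let $j\to\infty$. This shows that $\sigma_i=0$ $\mu$-almost everywhere on the critical set $Z$. There $s_i=-\Div V_i=-\ip{\tau,e_i}$, and so $\kappa-|s|^2=W<a$. On the other hand, (\ref{eq:cut}) and Lemma \ref{lem:smooth} give
\[
\int_{M\setminus Z}(\kappa-|s|^2)\,\d\mu=\lim_jJ(\chi_j^2\mu)\le\alpha\,\mu(M\setminus Z).
\]
Hence $J(\mu)<a$, a contradiction.
\end{proof}

\section{Optimal Estimators}\label{sec:opt}

\subsection{Optimal estimators, I: the general formula}
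We first show that a nearly minimax estimator of a quadratic map can be given a simple form at infinity.

\begin{lemma}\label{lem:local}
Suppose that every non-zero point is tame for $Q$, and let $a>\max\{\alpha(Q),\beta(Q)\}$. Then there are a smooth map $u$, and a map $h$ that is smooth off $0$ and positively homogeneous of degree $0$, such that
\[
u=h\ \text{outside a ball},\qquad \cP_Qh\le a,\qquad \sup_t\cR_Q(G_u,t)\le a .
\]
\end{lemma}

\begin{proof}
Fix $a_1,a_2$ with $\max\{\alpha(Q),\beta(Q)\}<a_1<a_2<a$. Proposition \ref{prop:super} gives $u_T$ with $\cP_Qu_T<a_1$ on $e^T\le|x|\le e^{2T}$. The map
\[
h(x)=\int f_T^2(z+\log|x|)\,u_T(e^zx)\,\d z
\]
is homogeneous of degree $0$. Since $\cP_Q$ commutes with dilations, Lemma \ref{lem:glue} gives $\cP_Qh\le a_1+CT^{-2}$. Fix $T$ so large that this is less than $a_2$.

Let $\tilde h$ be smooth and equal to $h$ for $|x|\ge1$, and put $G_2=G_{\tilde h}$. By (\ref{eq:RQ}), $\cR_Q(G_2,t)$ is bounded, and it equals $\cP_Qh(t)+o(1)$ as $|t|\to\infty$. Let $G_1$ be any estimator whose regret is at most $a_1$ everywhere. The errors $E_j=G_j(t+\xi)-Q(t)$ satisfy $\Ex|E_j|^2\le C\ip t^2$ for all $t$. Now $\ip\xi^4\le C\sum_i(e^{\xi_i}+e^{-\xi_i})$, and each of these weights shifts the mean $t$ by a unit vector. Such a shift changes $Q(t)$ by $O(\ip t)$. Hence
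\begin{equation}\label{eq:mom}
\Ex\,\ip\xi^4|E_j|^2\le C\ip t^2 .
\end{equation}

Let $\vartheta_0$ be smooth, equal to $0$ on $(-\infty,1]$ and to a right angle on $[2,\infty)$. Put
\[
\vartheta(x)=\vartheta_0(N^{-1}\log\ip x),\qquad G=\cos^2\vartheta\;G_1+\sin^2\vartheta\;G_2 .
\]
Write $c=\cos^2\vartheta(t+\xi)$, $c_0=\cos^2\vartheta(t)$ and $\delta=|\vartheta(t+\xi)-\vartheta(t)|$. The mean value theorem gives $\delta\le C\ip\xi^2/(N\ip t)$. Taylor's formula gives $|c-c_0|\le2\delta\sqrt{c(1-c)}+\delta^2$. Completing a square, we find
\begin{align*}
|cE_1&+(1-c)E_2|^2-c_0|E_1|^2-(1-c_0)|E_2|^2\\
&=(c-c_0)\ip{E_1-E_2,E_1+E_2}-c(1-c)|E_1-E_2|^2\\
&\le3\delta^2\left(|E_1|^2+|E_2|^2\right).
\end{align*}
By (\ref{eq:mom}), uniformly in $t$,
\[
\cR_Q(G,t)\le c_0\cR_Q(G_1,t)+(1-c_0)\cR_Q(G_2,t)+CN^{-2}.
\]
Since $c_0=1$ for $\ip t\le e^N$, we have $\sup_t\cR_Q(G,t)\le a_2+CN^{-2}<a$ for large $N$.

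The difference $G-G_2$ is in $L^2$ and has compact support. Approximate it in $L^2$ by smooth maps supported in a fixed ball. The regrets converge uniformly in $t$, because the density of $t+\xi$ on that ball decays faster than any power of $\ip t$. This gives $u$.
\end{proof}

Consider the following condition on $\gamma$.
\begin{itemize}
\item[(T)] Every non-critical point is tame. For each non-abelian $p\in Z$, every non-zero point of $T_p\Theta$ is tame for $Q_p$.
\end{itemize}

\begin{theorem}\label{thm:main}
Suppose that $\dim\Theta\le2$ or, more generally, that {\rm (T)} holds. Then $r(\Theta)=\lim_{\eps\to0}r_\eps$ exists, and
\[
r(\Theta)=\max\Big\{\alpha,\ \sup_{p\in Z}\beta(Q_p)\Big\}.
\]
It is attained asymptotically by estimators of the form {\rm(\ref{eq:gu})}, with $u$ depending on $\eps$.
\end{theorem}

\begin{proof}
Let $\dim\Theta\le2$. Every non-critical point of $\gamma$, or of $Q_p$, is then of type (a) or (b). If $Q_p$ has a critical point $t\ne0$, all the $A_i$ annihilate $t$. They are then multiples of one projection, and $p$ is abelian. So (T) holds.

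Assume (T). By Proposition \ref{prop:low}, only the upper bound remains. Fix $a$ larger than the right side, and $\eta>0$. The set $Z_1=\{p\in Z:W(p)\ge a\}$ is compact, and its points are non-abelian by Lemma \ref{lem:abel}. For such a point, (T) gives $|(\d Q_p)_y|\ge c|y|$, so $p$ is isolated in $Z$ by (\ref{eq:lin}). Thus $Z_1$ is finite. If it is empty, Proposition \ref{prop:super} with $\Sigma=\Theta$ and Lemma \ref{lem:exp} give $\limsup r_\eps\le a$.

Otherwise, take $u_p,h_p$ from Lemma \ref{lem:local} for each $p\in Z_1$. This is allowed because $\alpha(Q_p)\le\alpha$. By (\ref{eq:lin}) and $|\d h_p|\le C/|y|$, we have $\cP h_p=\cP_{Q_p}h_p+O(|y|)$. So $\cP h_p\le a+\eta$ on small disjoint punctured balls about the points of $Z_1$.

Choose a smooth angle $\vartheta$ such that $\sin\vartheta=0$ near $Z_1$, $\cos\vartheta$ is supported in these balls, and $4|\d\gamma(\nabla\vartheta)|^2\le\eta$. A slowly varying function of $\log|y|$ will do. Proposition \ref{prop:super} gives $u_0$ with $\cP u_0<a$ on the support of $\sin\vartheta$. Put
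\[
u_\eps=\cos^2\vartheta\;u_p(y/\eps)+\sin^2\vartheta\;u_0,\qquad
u_*=\cos^2\vartheta\;h_p(y)+\sin^2\vartheta\;u_0 .
\]
Lemma \ref{lem:glue} gives $\cP u_*\le a+2\eta$ off $Z_1$. The sections $u_\eps$ agree with $u_*$ outside a $C\eps$-neighbourhood of $Z_1$, and they satisfy the hypotheses of Lemma \ref{lem:two}.

Every sequence $\theta_\eps$ has a subsequence to which one of the two cases of that lemma applies. The upper limit of the regret is at most $a+2\eta$ in the first case, and at most $a$ in the second. Hence $\limsup_\eps\sup_\theta\cR_\eps(g_{u_\eps},\theta)\le a+2\eta$. Let $a$ and $\eta$ decrease, and take a diagonal family.
\end{proof}

\noindent{\bf Remarks.} 1/ Nothing is assumed about the set of abelian critical points, and by Lemma \ref{lem:abel} they do not affect the maximum. 2/ If $L$ has a smooth positive eigenfunction $\omega$ for $\alpha$, then $u=\tau+2\d\gamma(\nabla\log\omega)$ has $\cP u=\alpha$. Lemma \ref{lem:exp} and Proposition \ref{prop:low} then show, without (T), that both sides of (\ref{eq:main}) equal $\alpha$. This recovers the case to which the argument of \cite{BL} applies.

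\subsection{Optimal estimators, II: scalar maps}
Let $\dim\Lambda=1$, so that $\Lambda$ is a line or a circle. Sections are now functions. Let $V=\nabla\gamma$, with flow $\phi_t$. Equations (\ref{eq:P}) and (\ref{eq:BW}) become
\[
\cP u=W+u^2+2Vu,\qquad \cB(\sqrt\lambda)=\int W\lambda-\int\frac{(\Div\lambda V)^2}{\lambda}.
\]
As in \cite{LL}, a single vector field controls the problem. Condition (T) may fail, but we can work along the orbits of $V$ for times of order $|\log\eps|$.

\begin{theorem}\label{thm:scalar}
For every smooth map with $\dim\Lambda=1$,
\begin{equation}\label{eq:orbit}
\alpha=\sup_{\theta\in\Theta}\ \sup_{\psi\in C_c^\infty(\R),\ \int\psi^2=1}\ \int\left\{W(\phi_t\theta)\psi^2-4\psi'^2\right\}\d t ,
\end{equation}
and $|r_\eps-\alpha|\le C/\log^2\eps$ for small $\eps$.
\end{theorem}

\begin{proof}
Let $a$ be the right side of (\ref{eq:orbit}). For large $T$ we construct a function $u$ and a probability density $\lambda$ with
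\begin{equation}\label{eq:goal}
\cP u\le a+\frac{C}{T^2},\qquad\cB(\sqrt\lambda)\ge a-\frac{C}{T^2},\qquad\|u\|_{C^2}+\|\log\lambda\|_{C^2}\le e^{CT}.
\end{equation}
Then (\ref{eq:dual}) gives $a=\alpha$. The bound on $r_\eps$ follows from Lemmas \ref{lem:exp} and \ref{lem:bayes}, on choosing $T$ so that $e^{CT}=\eps^{-1/10}$.

{\em The estimator.} Let $y(\theta,t)$ solve $4y''=(a-W(\phi_t\theta))y$ with $y(\theta,0)=0$ and $y'(\theta,0)=1$. It has no zero $t_0>0$. For otherwise its restriction to $[0,t_0]$, extended by zero and normalised, would be an $H^1$ maximiser in (\ref{eq:orbit}). It would then solve the equation on all of $\R$, which is impossible. So $q=2y'/y$ is finite for $t>0$, and
\[
2q'+q^2=a-W(\phi_t\theta).
\]
Thus $q'\le-q^2/4$ whenever $|q|$ exceeds a fixed constant. A large negative value of $q$ would force a later blow-up. A large positive value would force a blow-up less than one time unit earlier. Hence $|q|\le C$ for $t\ge1$.

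Since $\min_\theta y(\theta,1)>0$, it follows that $y\ge e^{-Ct}$ for $t\ge1$. Gronwall's inequality bounds the first two $\theta$-derivatives of $\phi_{\pm t}$, $y$ and $y'$ by $e^{Ct}$. So $h(\theta,t)=q(\phi_{-t}\theta,t)$ has $C^2(\Theta)$ norm at most $e^{Ct}$ for $t\ge1$. It satisfies $2(\partial_t+V)h=a-W-h^2$. For $u=\int f_T^2h\,\d t$, integration by parts in $t$ gives
\[
\cP u=a-\int f_T^2(h-u)^2\,\d t+4\int f_Tf_T'(h-u)\,\d t\le a+4\int f_T'^2\,\d t .
\]

{\em The prior.} Take $\theta,\psi$ whose value in (\ref{eq:orbit}) is at least $a-T^{-2}$. The functions $\psi_z(t)=f_T(t-z)\psi(t)$ satisfy
\[
\int\psi_z^2\,\d z=\psi^2,\qquad\iint\psi_z'^2\,\d t\,\d z=\int\psi'^2+\int f_T'^2 .
\]
So one of them, after normalisation, has value at least $a-CT^{-2}$. Rename it $\psi$. By moving $\theta$ along its orbit, we may assume that $\psi$ is supported in $[0,T]$.

Choose $C_1$ so that, for $0\le t\le T$, the map $\phi_t$ sends the ball of radius $e^{-C_1T}$ about $\theta$ to within $T^{-2}$ of $\phi_t\theta$. Let $\nu$ be a smooth probability density in that ball with $\|\nu\|_{C^2}\le e^{CT}$. Let $\nu_t$ be its image under $\phi_t$, and put $\lambda_0=\int\psi^2\nu_t\,\d t$. Then
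\[
\int W\lambda_0=\int W(\phi_t\theta)\psi^2\,\d t+O(T^{-2}).
\]
Since $\partial_t\nu_t=-\Div\nu_tV$, we have $\Div\lambda_0V=2\int\psi\psi'\nu_t\,\d t$. Hence $(\Div\lambda_0V)^2\le4\lambda_0\int\psi'^2\nu_t\,\d t$. By the convexity of $(x,x')\mapsto x^2/x'$, the density $\lambda=(1-T^{-2})\lambda_0+T^{-2}/{\rm vol}\,\Theta$ satisfies (\ref{eq:goal}).
\end{proof}

\section{Applications}\label{sec:app}

Theorem \ref{thm:main} gives $r(\Theta)=\alpha$ for every submersion whose fibres are totally geodesic or one-dimensional, with no bracket condition. We turn to two situations in which critical points matter.

\subsection{The logarithmic remainder}

\begin{proposition}\label{prop:sharp}
Let $\Lambda=\R$, and suppose that $W$ attains its maximum only at non-degenerate local extrema of $\gamma$. Then $\alpha=\max W$, and there are $0<c<C$ such that, for small $\eps$,
\[
\alpha-C/\log^2\eps\le r_\eps\le\alpha-c/\log^2\eps .
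\]
\end{proposition}

\begin{proof}
Equation (\ref{eq:BW}) and Lemma \ref{lem:abel} give $\alpha=\max W$. The lower bound is in Theorem \ref{thm:scalar}.

Let $Q(t)=\frac12\ip{At,t}$ on $\R^n$, with $A$ positive definite. If $\bar H(t)=\Ex H(t+\xi)$, then $\cD_QH=2\ip{At,\nabla\bar H}+{\rm Tr}(A\nabla^2\bar H)$. For $H_1=-e^{-|x|^2/2}$ this gives
\[
\cD_QH_1(t)=2^{-n/2}e^{-|t|^2/4}\left(\tfrac34\ip{At,t}+\tfrac12{\rm Tr}A\right)>0 .
\]
For $H_0=\log\ip x$, the function $\cD_QH_0$ is continuous and equals $2\ip{At,t}/|t|^2+o(1)$ at infinity. So $H=H_0+C_0H_1$ has $\inf\cD_QH>0$ when $C_0$ is large.

Let $Z_1$ be the finite set where $W=\alpha$. Put
\[
h_\eps=\sum_{p\in Z_1}\pm\chi_p(y)\left(H(y/\eps)+\log\eps\right),
\]
where $\chi_p$ is a fixed cutoff equal to $1$ near $p$, and the sign is that of the hessian of $\gamma$ at $p$. The last clause of Lemma \ref{lem:two} applies to $h_\eps$. By passing to subsequences, it shows that $\cD_\eps h_\eps$ is uniformly bounded. It also shows that $\liminf\cD_\eps h_\eps(\theta_\eps)>0$ whenever $\theta_\eps\to p\in Z_1$. In case (2) this follows from the choice of $H$. In case (1) it follows from $\ip{\d\gamma,\d h_\eps}=\ip{Ay,y}/|y|^2+o(1)$, where $A=\pm\nabla\d\gamma_p$.

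Hence there are $c_1>0$ and a fixed neighbourhood $O$ of $Z_1$ on which $\cD_\eps h_\eps\ge c_1$ for small $\eps$. Take $u=-\eta h_\eps/\log^2\eps$. By (\ref{eq:exp}), the regret of $g_u$ on $O$ is at most
\[
\alpha+(C\eta^2-c_1\eta)/\log^2\eps+O(\eps).
\]
Off $O$ it is $W+o(1)$, which stays below $\alpha$ by a fixed amount. Choose $\eta$ small.
\end{proof}

For $\gamma=\cos2\theta$ on the unit circle, $W=\frac12\gamma''^2+\gamma'^2=4+4\cos^22\theta$. The proposition applies, and $8-r_\eps$ has exact order $1/\log^2\eps$.

\subsection{Holomorphic maps}
Let $\beta_*=\beta(Q)$ for the map $Q(z)=z^2$ on $\C=\R^2$. Here $|\d Q_t|^2=8|t|^2$, $|\nabla\d Q|^2=16$ and $W=8$.

\begin{lemma}\label{lem:beta}
$0<\beta_*\le4$.
\end{lemma}

\begin{proof}
The regret at $0$ is non-negative. If $\beta_*=0$, a minimising sequence of estimators tends to $0$ in gaussian $L^2$, and a subsequence does so almost everywhere. Fatou's lemma then gives $|t|^4\le8|t|^2$ for all $t$, which is false. For the upper bound take $G(z)=z^2-2z^2/|z|^2$. With $z=t+\xi$, its regret is
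\[
12-4\,\Ex\,{\rm Re}\,\frac{\bar z^2(z^2-t^2)}{|z|^2}\le12-4\left(\Ex|z|^2-|t|^2\right)=4 .\qedhere
\]
\end{proof}

For a holomorphic map between Riemann surfaces, $Q_p=cz^2$ for some $c\in\C$. Since $\beta(cz^2)=|c|^2\beta_*$, Theorem \ref{thm:main} gives

\begin{corollary}\label{cor:hol}
If $\gamma$ is a holomorphic map between Riemann surfaces with conformal metrics, then
\[
r(\Theta)=\max\Big\{\alpha,\ \frac{\beta_*}{16}\sup_{p\in Z}|\nabla\d\gamma_p|^2\Big\}.
\]
\end{corollary}

Now let $\gamma$ be the lemniscatic sine, the elliptic function with $\gamma'^2=1-\gamma^4$, $\gamma(0)=0$ and $\gamma'(0)=1$. Its period lattice $\Omega$ is square. Let $\Theta=\C/k\Omega$, embedded isometrically in $\R^4$ as a product of two round circles. Let $\Lambda$ be the Riemann sphere with the metric $2|\d w|/(1+|w|^2)$.

\begin{theorem}\label{thm:ex}
For every large integer $k$, the number $\alpha$ is an isolated eigenvalue of $L$, and
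\[
\alpha<0<r(\Theta)=\beta_*\le4 .
\]
For every fixed smooth section $u$, one has $\lim_\eps\sup_\theta\cR_\eps(g_u,\theta)\ge8$.
\end{theorem}

\begin{proof}
The map $\gamma$ is harmonic and conformal. Its conformal factor $\rho$ satisfies
\[
\rho^2=\frac{4|1-\gamma^4|}{(1+|\gamma|^2)^2}\le4 .
\]
At a critical point $\gamma^4=1$ and $|\gamma''|=2$. So $Q_p=z^2$ up to a rotation, and $\rho\sim2|z-p|$.

Rotating the sphere so that $\gamma$ vanishes at a given point shows that $|\nabla\d\gamma|^2=4|\nabla\rho|^2$. The function $|\nabla\rho|^2$ extends continuously to $Z$, with value $4$. Also $\cK=2\rho^4$ and $|\nabla\d\Gamma|^2=|\nabla\d\gamma|^2+2b\rho^2$, where $b=|{\rm II}|^2=O(k^{-2})$. Thus
\[
\kappa=W=2|\nabla\rho|^2-\tfrac43\rho^4+b\rho^2 .
\]
Off $Z$ the metric $\rho^2|\d z|^2$ has curvature $1$, so $\Div\nabla\log\rho=-\rho^2$. Equivalently,
\begin{equation}\label{eq:liou}
\Div(\rho\nabla\rho)=2|\nabla\rho|^2-\rho^4 .
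\end{equation}
For $u=-\frac35\d\gamma(\nabla\log\rho)$, equations (\ref{eq:P}) and (\ref{eq:liou}) give
\[
\cP u=\kappa+\tfrac9{25}|\nabla\rho|^2-\tfrac65\left(2|\nabla\rho|^2-\rho^4\right)
=-\tfrac1{25}|\nabla\rho|^2-\tfrac2{15}\rho^4+b\rho^2 .
\]
The $\Omega$-periodic function $|\nabla\rho|^2+\rho^4$ has a positive minimum. So for large $k$ we have $\cP u\le-c<0$ off $Z$. Apply (\ref{eq:dual}) to $\chi_j\omega$ and use (\ref{eq:cut}). This gives $\alpha\le-c$. Corollary \ref{cor:hol} and Lemma \ref{lem:beta} now give $r(\Theta)=\beta_*\in(0,4]$. For fixed smooth $u$ and $p\in Z$ we have $\cP u(p)=8+|u(p)|^2$, which proves the last claim.

It remains to show that $\alpha$ is an eigenvalue. Integrating (\ref{eq:liou}) gives $\int\kappa\ge-\frac13\int\rho^4$. A constant test function therefore gives $\alpha\ge-16/3$. Near $p\in Z$ we have $\kappa=8+o(1)$ and $4\rho^2\sim16|z-p|^2$. Hardy's inequality $\int|z|^2|\nabla\omega|^2\ge\int\omega^2$ in the plane then gives $\cB(\omega)\le-7\int\omega^2$ for $\omega$ supported close to $Z$. With a partition of unity we obtain
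\[
\cB(\omega)\le-7\int_\Theta\omega^2+C\int_\Sigma\omega^2
\]
for all $\omega$, where $\Sigma$ is compact and disjoint from $Z$. The operator $L$ is elliptic near $\Sigma$, so the last term is compact relative to the form norm. Hence the essential spectrum of $L$ lies in $(-\infty,-7]$, and $\alpha$ is an isolated eigenvalue.
\end{proof}

\noindent{\bf Remarks.} 1/ The existence of a largest eigenvalue in $L^2$ is therefore not sufficient for the conclusion $r(\Theta)=\alpha$ of \cite[Theorem 5.2]{BL}.

2/ Condition (T) cannot be deleted from Theorem \ref{thm:main} when $\dim\Theta=3$. Take $\gamma$ from Theorem \ref{thm:ex}, and consider $\gamma\times{\rm id}$ from $\Theta\times S^1$ to $\Lambda\times S^1$, where $S^1$ is the unit circle in $\R^2$. This map has no critical points. The identity of $S^1$ has $\kappa=1$, so the right side of (\ref{eq:main}) for the product is at most $\alpha+1<1$. Now fix the first coordinate of the state at a critical point of $\gamma$, and give the second the uniform prior. Discard the loss in the first factor and condition on the noise in that factor. Lemma \ref{lem:bayes} for the circle then gives $\liminf r_\eps\ge1$.

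3/ We do not know the value of $\beta_*$. Nor do we know whether $\lim r_\eps$ exists for every smooth map with $\dim\Theta\ge3$ and $\dim\Lambda\ge2$.

\begin{thebibliography}{99}

\bibitem{BN} X. Bei and M. Navjeevan, {\em Inference under first-order degeneracy}, arXiv:2602.07377.

\bibitem{BCPR} H. Berestycki, I. Capuzzo Dolcetta, A. Porretta and L. Rossi, {\em Maximum Principle and generalized principal eigenvalue for degenerate elliptic operators}, J. Math. Pures Appl. 103 (2015); arXiv:1310.3192.

\bibitem{Bi} P. J. Bickel, {\em Minimax estimation of the mean of a normal distribution when the parameter space is restricted}, Ann. Statist. 9 (1981), 1301--1309.

\bibitem{BJ} D. Bresch and P.-E. Jabin, {\em Global existence of weak solutions for compressible Navier--Stokes equations: thermodynamically unstable pressure and anisotropic viscous stress tensor}, Ann. of Math. 188 (2018), 577--684.

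\bibitem{BL} L. T. Butler and B. Levit, {\em A Bayesian approach to the estimation of maps between riemannian manifolds}, Math. Methods Statist. 16 (2007); arXiv:0705.2540.

\bibitem{BL2} L. T. Butler and B. Levit, {\em A Bayesian approach to the estimation of maps between riemannian manifolds, II: examples}, Math. Methods Statist. 18 (2009); arXiv:0908.2612.

\bibitem{CFKS} H. L. Cycon, R. G. Froese, W. Kirsch and B. Simon, {\em Schr\"odinger Operators}, Springer, 1987.

\bibitem{DL} R. J. DiPerna and P.-L. Lions, {\em Ordinary differential equations, transport theory and Sobolev spaces}, Invent. Math. 98 (1989), 511--547.

\bibitem{DV} M. D. Donsker and S. R. S. Varadhan, {\em On a variational formula for the principal eigenvalue for operators with maximum principle}, Proc. Nat. Acad. Sci. USA 72 (1975), 780--783.

\bibitem{FG} J. Fan and I. Gijbels, {\em Minimax estimation of a bounded squared mean}, Statist. Probab. Lett. 13 (1992), 383--390.

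\bibitem{Fr} K. O. Friedrichs, {\em The identity of weak and strong extensions of differential operators}, Trans. Amer. Math. Soc. 55 (1944), 132--151.

\bibitem{Ho} L. H\"ormander, {\em Hypoelliptic second order differential equations}, Acta Math. 119 (1967), 147--171.

\bibitem{JSS} A. Q. Jaffe, L. V. Santoro and B. Sen, {\em Nonparametric Riemannian empirical Bayes, and denoising measurements on manifolds}, arXiv:2606.11183.

\bibitem{LL} Z. M. Landsman and B. Ya. Levit, {\em Second-order asymptotic minimax estimation in the presence of a nuisance parameter}, Problems Inform. Transmission 26 (1990), 226--244.

\bibitem{L1} B. Ya. Levit, {\em On the second order asymptotically minimax estimates}, Teor. Veroyatnost. i Primenen. 25 (1980), 561--576.

\bibitem{L2} B. Ya. Levit, {\em Second-order asymptotic optimality and positive solutions of Schr\"odinger's equation}, Theory Probab. Appl. 30 (1986), 333--363.

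\bibitem{Ts} M. Tsang, {\em Physics-inspired forms of the Bayesian Cram\'er--Rao bound}, Phys. Rev. A 102 (2020); arXiv:2007.04849.

\end{thebibliography}
\end{document}
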